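\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newtheorem{assumption}{\bf Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}

\begin{document}

\title{A Short Proof of the FAIR-$k$ Convergence Rate in Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
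Over-the-air federated learning can refresh only a few gradient entries per round, so the server must reuse stale ones. Zhu \emph{et al.} introduced the FAIR-$k$ policy for choosing these entries, and stated a convergence rate in terms of data heterogeneity, channel noise, and mean staleness. We give a short, self-contained proof of this rate. A virtual iterate that applies in advance the expected future uses of each gradient removes the staleness, and two triangle inequalities control local training. Only one of the three original learning-rate conditions is needed. Read literally, the original statement is false, and we show by examples that two qualifications are required. First, its derivation treats the ages of the entries as independent of the training trajectory; we state this convention as an assumption. Second, its constant must grow with an explicit fading ratio, which is at most $2$ for unit-mean or Rayleigh fading. Our dependence on this ratio is optimal.
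\end{abstract}

\begin{IEEEkeywords}
Federated learning, over-the-air computing, stale gradients, virtual iterate, convergence rate.
\end{IEEEkeywords}

\section{Introduction}

In federated learning (FL) \cite{mcmahan}, clients train a common model by repeatedly sending updates to a server. Over-the-air computation (OAC) \cite{nazer} lets a wireless channel add these updates, at the cost of one waveform per entry. When the model has more entries than there are waveforms, the server can refresh some entries and keep the old values of the others. The FAIR-$k$ policy of Zhu, Zhao, Li, Du, Jin, and Yang \cite{zhu} chooses the refreshed entries partly by magnitude and partly by age. Their main result \cite[Theorem~1]{zhu} is a nonconvex convergence rate in which the policy appears only through the mean age.

Their proof follows the loss along the actual iterates. It bounds the second moment of the stale gradient by past local gradients, splits the descent term age by age, and polarizes one part to cancel that second moment. It then imports two drift estimates from \cite{wang} and telescopes a double sum over rounds and ages. This paper follows the loss along a different sequence, which takes undelayed steps in conditional expectation. The textbook descent argument then suffices.

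\subsection{Main Contributions}

\begin{itemize}
\item We prove the rate of \cite{zhu}, with explicit constants, in the staleness model used by its original proof (Theorem~\ref{thm}). The whole argument is in Appendices A--C. It uses no outside lemma, no cancellation of second moments, and no unrolled drift recursion.

\item We remove the condition on the global learning rate, and also the condition tying the local learning rate to the heterogeneity constant $L_h$.

\item We show that the statement in \cite{zhu} cannot be proved exactly as printed (Section~\ref{sec:ex}). It fails without its implicit staleness model. Within that model, its constant must grow linearly in a fading ratio $\kappa$, as ours does. These examples play no part in the proof.
\end{itemize}

\subsection{Prior Works}

\subsubsection{Age-Aware Updating and Local Training}
Related age-aware OAC schemes are analyzed in \cite{du,elshazly}; we know of no other proof of the rate in \cite{zhu}. Its smoothness assumptions come from Wang \emph{et al.} \cite{wang}. We keep their division of the local error into the spread of the clients and the displacement of their mean. Comparing two clients through the global gradient is a device used for convex losses by Woodworth \emph{et al.} \cite{woodworth}. We apply both ideas to unsquared $L^2$ norms, so that each estimate is one linear inequality.

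\subsubsection{Stale Gradients and Virtual Iterates}
Virtual iterates are a standard tool for delayed stochastic gradient descent (SGD) \cite{mania,stich,mishchenko}. Random staleness is known to act like momentum \cite{mitliagkas,yang22}, and \cite{yang22} averages over ages in the same way as \cite{zhu}. Our sequence adapts the auxiliary sequence of heavy-ball analysis \cite{ghadimi,yang16}, with the geometric weights replaced by the tail probabilities of the age. Tail sums of a delay distribution also occur in the Lyapunov function of \cite{zhang}. Delays that depend on the data, which drive our first example, are studied in \cite{dahan}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the entrywise product, and $\rms{\y}=(\E\|\y\|^2)^{1/2}$ for a random vector $\y$. The symbol $\E_t$ denotes expectation given everything generated before round $t$. Unless stated otherwise, $\mathcal O(\cdot)$ hides only universal constants, as in \cite{zhu}.

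\section{System Model}

A server and $N$ clients minimize
\begin{equation}
f(\w)=\frac1N\sum_{n=1}^N f_n(\w),\qquad \w\in\mathbb R^d,
\end{equation}
where $f_n$ is the loss of client $n$. Let $\w^*$ be a minimizer, $\w_0$ the initial model, and $\Delta=f(\w_0)-f(\w^*)$. The channel offers $k$ waveforms, and $k\le d/2$ as in \cite[Section~IV-B]{zhu}.

The fading coefficients $h_{n,t}$ are i.i.d.\ with mean $\mu_c>0$ and variance $\sigma_c^2$. The noise $\boldsymbol\xi_t\in\mathbb R^d$ has i.i.d.\ centered entries of variance $\sigma_z^2$. Mini-batches, fading coefficients, and noise vectors are drawn independently of each other and of the past.

\section{Over-the-Air Model Training}

\subsection{General Procedure}
In round $t$, client $n$ starts from $\w_{n,t}^{(0)}=\w_t$, takes $H$ local steps with mini-batches $\theta_{n,t}^{(s)}$, and accumulates its gradients:
\begin{equation}
\w_{n,t}^{(s+1)}=\w_{n,t}^{(s)}-\eta_l\nabla f_n(\w_{n,t}^{(s)};\theta_{n,t}^{(s)}),
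\qquad
\br_{n,t}=\sum_{s=0}^{H-1}\nabla f_n(\w_{n,t}^{(s)};\theta_{n,t}^{(s)}).
\end{equation}
If all entries were transmitted, the server would receive
\begin{equation}\label{eq:u}
\bu_t=\frac1N\Big(\sum_{n=1}^N h_{n,t}\br_{n,t}+\boldsymbol\xi_t\Big).
\end{equation}
It receives only the entries marked by a selection vector $\bS_t\in\{0,1\}^d$, and sets
\begin{equation}\label{eq:buffer}
\g_t=\bS_t\circ\bu_t+(\one-\bS_t)\circ\g_{t-1},\qquad \w_{t+1}=\w_t-\eta\g_t .
\end{equation}

\subsection{Age-Aware Parameter Updating Policy}\label{sec:policy}
Let $k=k_M+k_A$. FAIR-$k$ starts from $\bS_0=\one$ and $\bA_0=\boldsymbol 0$, and tracks ages by $\bA_{t+1}=(\bA_t+\one)\circ(\one-\bS_t)$. The vector $\bS_{t+1}$ marks the $k_M$ entries of $\g_t$ of largest magnitude and, among the others, the $k_A$ entries at which $\bA_t$ is largest. Ties are broken by index.

\section{Convergence Analysis}

This section fixes the model, introduces the virtual iterate, and states the rate. The proofs are in the appendix.

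\subsection{Preliminaries}
If $\tau_{t,i}$ is the age of entry $i$ of $\g_t$, then
\begin{equation}\label{eq:age}
g_{t,i}=u_{t-\tau_{t,i},\,i},\qquad \w_{t+1}=\w_t-\eta\g_t .
\end{equation}
Zhu \emph{et al.} analyze \eqref{eq:age} with the selection rule replaced by a common age law $q_l=\mathbb P(\tau=l)$, $0\le l\le(d-k_M)/k_A$. They compute this law from a Markov chain in which $k_0$ random entries of the magnitude-selected set are exchanged per round. We do not need its form. Since $k$ of the $d$ entries are fresh, $q_0=k/d\le1/2$, and hence
\begin{equation}\label{eq:half}
\bar\tau:=\E[\tau]\ge 1/2 .
\end{equation}
We put $\bu_t=\boldsymbol 0$ for $t<0$. Remark~\ref{rem:start} covers a full first upload.

The next five assumptions are those of \cite{zhu}. They hold for all clients and all points of $\mathbb R^d$.

\begin{assumption}\label{a1}
$\|\nabla f(\y)-\nabla f(\z)\|\le L_g\|\y-\z\|$.
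\end{assumption}

\begin{assumption}\label{a2}
With $\bar\y=\frac1N\sum_n\y_n$, we have $\big\|\frac1N\sum_n\nabla f_n(\y_n)-\nabla f(\bar\y)\big\|^2\le\frac{L_h^2}{N}\sum_n\|\y_n-\bar\y\|^2$.
\end{assumption}

\begin{assumption}\label{a3}
$\E\nabla f_n(\y;\theta)=\nabla f_n(\y)$ and $\E\|\nabla f_n(\y;\theta)-\nabla f_n(\y)\|^2\le\sigma_s^2$.
\end{assumption}

\begin{assumption}\label{a4}
$\E\|\nabla f_n(\y;\theta)\|^2\le G^2$.
\end{assumption}

\begin{assumption}\label{a5}
$\|\nabla f_n(\y)-\nabla f(\y)\|\le\sigma_g$.
\end{assumption}

The proof in \cite{zhu} also averages over the ages with weights $q_l$ while holding the trajectory fixed. It does so in step (a) of the proof of its Lemma~2, and again in the display that introduces its terms $Q_1$ and $Q_2$. We state this convention explicitly and use it for the same two quantities, the mean and the second moment of $\g_t$.

\begin{assumption}\label{a6}
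In \eqref{eq:age}, given $\bu_t$ and everything generated before round $t$, each $\tau_{t,i}$ has law $(q_l)$.
\end{assumption}

No independence between entries is required. The assumption is an idealization, because the ages produced by \eqref{eq:buffer} are correlated with the trajectory. Section~\ref{sec:ex} shows that the rate is false without it.

\subsection{Dynamics of the Virtual Iterate}
From round $t$ onward, an entry of $\bu_{t-l}$ will be used $p_l:=\mathbb P(\tau\ge l)$ times on average. Applying these uses in advance gives
\begin{equation}\label{eq:x}
\x_t=\w_t-\eta\sum_{l\ge1}p_l\,\bu_{t-l}.
\end{equation}
This vector is determined before round $t$, and $\x_0=\w_0$.

\begin{lemma}\label{lem1}
\textit{Let $M=(\mu_c^2+\sigma_c^2/N)H^2G^2+d\sigma_z^2/N^2$, and define $\bdel_t$ by $\x_{t+1}=\x_t-\eta\bdel_t$. Under Assumptions \ref{a4} and \ref{a6},}
\begin{equation}
\E_t\bdel_t=\E_t\bu_t,\qquad \E\|\bdel_t\|^2\le2M,\qquad \rms{\x_t-\w_t}\le\eta\bar\tau\sqrt M .
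\end{equation}
\end{lemma}
\begin{IEEEproof}
This is proved in Appendix~A.
\end{IEEEproof}

\subsection{Convergence Rate}
By Assumptions \ref{a3} and \ref{a4}, the average exact gradient of round $t$,
\begin{equation}\label{eq:v}
\bv_t=\frac1{NH}\sum_{n=1}^N\sum_{s=0}^{H-1}\nabla f_n(\w_{n,t}^{(s)}),
\qquad\text{satisfies}\qquad
\E_t\bu_t=\mu_cH\,\E_t\bv_t,\quad \|\bv_t\|\le G .
\end{equation}
It remains to compare $\bv_t$ with $\nabla f(\w_t)$. Put
\begin{equation}
K=H-1,\qquad B=\eta_l\Big(KL_h\sigma_g+\sqrt K\,L_h\sigma_s+\sqrt{K/N}\,L_g\sigma_s\Big).
\end{equation}

\begin{lemma}\label{lem2}
\textit{Under Assumptions \ref{a1}--\ref{a5}, if $\eta_lKL_g\le1/4$, then}
\begin{equation}
\rms{\bv_t-\nabla f(\w_t)}\le\tfrac13\rms{\nabla f(\w_t)}+4B .
\end{equation}
\end{lemma}
\begin{IEEEproof}
This is proved in Appendix~B.
\end{IEEEproof}

Let $\Gamma=1+\mu_c^2+\sigma_c^2$. The assertion of \cite[Theorem~1]{zhu} is that, if
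\begin{equation}\label{eq:steps}
\eta\le\frac{\mu_c}{2HL_g(\mu_c^2+\sigma_c^2)},\qquad
\eta_l\le\frac1{2\sqrt{30}\,HL_g},\qquad
\eta_l\le\frac1{\sqrt{6H(L_g^2+L_h^2)}},
\end{equation}
then $\min_{0\le t<T}\E\|\nabla f(\w_t)\|^2=\mathcal O(\Phi)$, where $\Phi=\Phi_1+\dots+\Phi_6$ and
\begin{align*}
\Phi_1&=\frac{\Delta}{\eta\mu_cHT},&
\Phi_2&=\frac{\eta dL_g\sigma_z^2}{\mu_cHN^2},&
\Phi_3&=\frac{\eta L_g\sigma_s^2(\mu_c^2+\sigma_c^2)}{\mu_cN},\\
\Phi_4&=K^2\eta_l^2L_h^2\sigma_g^2,&
\Phi_5&=K\eta_l^2\sigma_s^2\Big(L_h^2+\frac{L_g^2}N\Big),&
\Phi_6&=\frac{\eta L_g\bar\tau}{H}\Big(\frac{d\sigma_z^2}{N^2}+G^2H^2\Gamma\Big).
\end{align*}

\begin{theorem}\label{thm}
\textit{Let Assumptions \ref{a1}--\ref{a6} hold and let $\eta_lKL_g\le1/4$. For every $\eta>0$ and $T\ge1$,
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\w_t)\|^2
&\le\frac{2\Delta}{\eta\mu_cHT}+48B^2+2\eta L_g\bar\tau G\sqrt M+\frac{2\eta L_gM}{\mu_cH}\label{eq:main}\\
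&\le2\Phi_1+2\Phi_2+144(\Phi_4+\Phi_5)+(3+2\kappa)\Phi_6,\label{eq:phi}
\end{align}
where $\kappa=\sigma_c^2/(N\mu_c\bar\tau\Gamma)$. If $N\mu_c\ge1$ or $\sigma_c^2\le N\mu_c^2$, then $\kappa\le2$, so that}
\[
\min_{0\le t<T}\E\|\nabla f(\w_t)\|^2\le144\,\Phi .
\]
\end{theorem}
\begin{IEEEproof}
This is proved in Appendix~C.
\end{IEEEproof}

The second condition in \eqref{eq:steps} alone implies $\eta_lKL_g\le1/4$. The last assertion covers every unit-mean channel, including the one simulated in \cite{zhu}. It also covers Rayleigh fading of any mean, since there $\sigma_c^2=(4/\pi-1)\mu_c^2$. For general channels, Proposition~\ref{p3} shows that the factor $\kappa$ cannot be avoided.

The following two variants are proved in Appendix~F. Theorem~\ref{thm} does not depend on them.

\begin{remark}\label{rem:start}
\textit{A full first upload corresponds to $\bu_t=\bu_0$ for $t<0$, that is, to truncating the ages at $t$. With this convention one still has $\min_{0\le t<T}\E\|\nabla f(\w_t)\|^2=\mathcal O((1+\kappa)\Phi)$.}
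\end{remark}

\begin{remark}\label{rem:add}
\textit{The fading correction can be made additive. Under \eqref{eq:steps}, the left side of \eqref{eq:main} is $\mathcal O(\Phi+\Psi)$ with $\Psi=\eta L_gH\sigma_c^2\sigma_g^2/(\mu_cN)$. This holds for every channel and does not use \eqref{eq:half}.}
\end{remark}

\section{Examples}\label{sec:ex}

We now show why Assumption~\ref{a6} and the ratio $\kappa$ appear. Each instance below satisfies Assumptions \ref{a1}--\ref{a5} with constants independent of $\eta$ and $T$. We write $\Phi_\infty=\lim_{T\to\infty}\Phi$. The proofs are in Appendices D and E.

\subsection{The Staleness Model}
The selection rule of Section~\ref{sec:policy} replaces large values at once and keeps small ones longer. This biases the update, however small the learning rate.

\begin{proposition}\label{p1}
\textit{For any $k_M,k_A\ge1$ and $d\ge2k$, there is an instance with $H=1$ and a perfect channel on which the rule of Section~\ref{sec:policy} gives $\E\|\nabla f(\w_t)\|^2\ge2/15$ for all $t$ and all $\eta\le1/20$.}
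\end{proposition}

On this instance $\Phi\to0$ when $\eta=T^{-1/2}$ and $T\to\infty$, so no constant makes the rate true for the literal algorithm. Nor is it enough to choose the selection vectors independently of the data. In the exchange model of \cite{zhu} with $k_0=0$ and $k_M=k_A=1$, one entry is always refreshed and the other $m=d-1$ take turns.

\begin{proposition}\label{p2}
\textit{For this schedule in \eqref{eq:buffer} and any $m\ge3$, there is an instance with $\kappa=0$ such that $\inf_t\E\|\nabla f(\w_t)\|^2\ge m\Phi_\infty/40>0$ for all sufficiently small $\eta$.}
\end{proposition}

\subsection{The Fading Ratio}
Step (c) in the proof of \cite[Lemma~2]{zhu} bounds an expression $\E\|\sum_nh_n\y_n\|^2$ by $(\mu_c^2+\sigma_c^2)\E\|\sum_n\y_n\|^2$. This fails when the $\y_n$ cancel. Theorem~\ref{thm} shows that $\Phi_6$ absorbs the omitted variance when $\kappa$ is bounded. The converse also holds.

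\begin{proposition}\label{p3}
\textit{Fix $N\ge2$, the age law, and any bounded fading law with $\sigma_c>0$. Under Assumption~\ref{a6}, there is an instance such that $\inf_t\E\|\nabla f(\w_t)\|^2\ge\kappa\Phi_\infty/40>0$ for all sufficiently small $\eta$.}
\end{proposition}

For example, if $h_{n,t}$ equals $1/\mu_c$ with probability $\mu_c^2$ and is zero otherwise, then $\kappa\to\infty$ as $\mu_c\to0$.

\section{Conclusion}

The FAIR-$k$ convergence rate follows from one change of variables, one estimate on local training, and the descent inequality. The argument holds in the staleness model of the original analysis, under fewer learning-rate conditions and with the optimal dependence on $\kappa$. It gives no guarantee for the literal selection rule. By Proposition~\ref{p1}, such a guarantee would need a bias term or further assumptions.

\section{Appendix}

\subsection{Proof of Lemma 1}
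Assumption~\ref{a4} gives $\rms{\br_{n,t}}\le HG$. The fading is independent of these vectors, and $\E[h_{n,t}h_{m,t}]$ equals $\mu_c^2+\sigma_c^2$ if $n=m$ and $\mu_c^2$ otherwise. Expanding the square in \eqref{eq:u} therefore gives $\E\|\bu_t\|^2\le M$. Since $\sum_{l\ge1}p_l=\bar\tau$, the bound on $\x_t-\w_t$ follows from the triangle inequality.

Substituting $p_0=1$ and $p_{l+1}=p_l-q_l$ into \eqref{eq:x} gives
\begin{equation}\label{eq:delta}
\bdel_t=\bu_t+\Big(\g_t-\sum_{l\ge0}q_l\bu_{t-l}\Big).
\end{equation}
Given $\bu_t$ and the past, Assumption~\ref{a6} shows that $\g_t$ has mean $\sum_lq_l\bu_{t-l}$ and second moment $\sum_lq_l\|\bu_{t-l}\|^2$. So the bracket is conditionally centered, hence orthogonal to $\bu_t$ in $L^2$, and its second moment is at most $\E\|\g_t\|^2\le M$. Both claims about $\bdel_t$ follow. \hfill$\blacksquare$

\subsection{Proof of Lemma 2}
Fix $t$ and omit it. Let $\bar\w^{(s)}=\frac1N\sum_n\w_n^{(s)}$ and $\bv^{(s)}=\frac1N\sum_n\nabla f_n(\w_n^{(s)})$. With $s$ ranging over $0,\dots,K$, put
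\[
a=\rms{\nabla f(\w)},\qquad
D=\max_{n,m,s}\rms{\w_n^{(s)}-\w_m^{(s)}},\qquad
e=\max_s\rms{\bv^{(s)}-\nabla f(\w)} .
\]
These are finite by Assumption~\ref{a4}. By Assumption~\ref{a3}, the sampling errors of distinct mini-batches are orthogonal in $L^2$, so a signed sum of $j$ of them has norm at most $\sigma_s\sqrt j$. By Assumptions \ref{a1} and \ref{a5}, $\|\nabla f_n(\y)-\nabla f_m(\z)\|\le2\sigma_g+L_g\|\y-\z\|$. Summing at most $K$ local steps from the common start $\w$ thus gives
\begin{align}
D&\le\eta_l\big(2K\sigma_g+KL_gD+\sqrt{2K}\,\sigma_s\big),\label{eq:D}\\
\rms{\bar\w^{(s)}-\w}&\le\eta_l\big(K(a+e)+\sqrt{K/N}\,\sigma_s\big).\label{eq:mean}
\end{align}
As $\eta_lKL_g\le1/4$, inequality \eqref{eq:D} yields $D\le3\eta_l(K\sigma_g+\sqrt K\sigma_s)$. Also $\rms{\w_n^{(s)}-\bar\w^{(s)}}\le D$. Passing through $\nabla f(\bar\w^{(s)})$ with Assumptions \ref{a2} and \ref{a1}, we get
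\begin{equation}\label{eq:e}
e\le L_hD+L_g\max_s\rms{\bar\w^{(s)}-\w}\le3B+\eta_lKL_g(a+e).
\end{equation}
Hence $e\le a/3+4B$. The lemma follows because $\bv_t$ is the average of the $\bv^{(s)}$. \hfill$\blacksquare$

\subsection{Proof of Theorem 1}
Since $\x_t$ is determined before round $t$, smoothness, Lemma~\ref{lem1}, and \eqref{eq:v} give
\begin{equation}\label{eq:descent}
\E f(\x_{t+1})\le\E f(\x_t)-\eta\mu_cH\,\E\langle\nabla f(\x_t),\bv_t\rangle+\eta^2L_gM .
\end{equation}
Let $a_t=\rms{\nabla f(\w_t)}$. Replacing $\x_t$ by $\w_t$ in the inner product costs at most $L_gG\rms{\x_t-\w_t}$. By Cauchy--Schwarz and the two lemmas,
\begin{align}
\E\langle\nabla f(\x_t),\bv_t\rangle
&\ge a_t^2-a_t\big(\tfrac13a_t+4B\big)-\eta L_g\bar\tau G\sqrt M\nonumber\\
&\ge\tfrac12a_t^2-24B^2-\eta L_g\bar\tau G\sqrt M .\label{eq:inner}
\end{align}
Insert this in \eqref{eq:descent} and sum over $t<T$. Since $\x_0=\w_0$ and $f(\x_T)\ge f(\w^*)$, we obtain \eqref{eq:main}.

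For \eqref{eq:phi}, note that $\mu_c\le\Gamma/2\le\bar\tau\Gamma$ by \eqref{eq:half}. Thus
\begin{gather*}
B^2\le3(\Phi_4+\Phi_5),\qquad
2\eta L_g\bar\tau G\sqrt M\le\frac{\eta L_g\bar\tau}H\,(H^2G^2+M)\le\Phi_6,\\
\frac{\eta L_gM}{\mu_cH}=\Phi_2+\eta L_gHG^2\Big(\mu_c+\frac{\sigma_c^2}{N\mu_c}\Big)\le\Phi_2+(1+\kappa)\Phi_6 .
\end{gather*}
Finally, $N\mu_c\ge1$ gives $\kappa\le1/\bar\tau\le2$, and $\sigma_c^2\le N\mu_c^2$ gives $\kappa\le\mu_c/(\bar\tau\Gamma)\le1$. \hfill$\blacksquare$

\subsection{Proof of Proposition 1}
Take $N=H=1$, $h_{1,t}=1$, $\sigma_z=0$, and $w_{0,1}=1$. Let $f(\y)=\phi(y_1)$ with $\phi'(y)=\min\{1,\max\{0,y+1\}\}$. Each round samples uniformly one of the four losses
\[
\phi(y_1)+c_jy_1+10(-1)^j\sum_{i\ge2}y_i,\qquad (c_1,c_2,c_3,c_4)=(15,-5,-5,-5),
\]
whose average is $f$. A fresh first entry is \emph{large}, in $[15,16]$, with probability $1/4$, and otherwise lies in $[-5,-4]$. All other entries have magnitude $10$. So entry $1$ is selected by magnitude exactly when its stored value is large, and each large value is used for one round only.

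If entry $1$ is refreshed in round $s\ge1$, then $A_{s+1,1}=0$, while $d-k\ge k$ entries of $\bA_{s+1}$ are positive. It is therefore not selected by age in round $s+2$. Let $J$ count its refreshes in rounds $0,\dots,t-1$, and let $P$ count those that draw a large value. Then $J\le P+t/2+2$. Selection precedes sampling, so $\E J=4\E P$, and hence $\E P\le t/6+2/3$.

Since $\sum_{s<t}g_{s,1}\le16P-4(t-P)$, for $\eta\le1/20$ we get
\[
\E w_{t,1}\ge1+\tfrac23\eta t-\tfrac{40}3\eta\ge\tfrac2{15}(1+5\eta t).
\]
But $w_{t,1}\le1+5\eta t$ always. Thus $w_{t,1}\ge0$ with probability at least $2/15$, and on that event $\|\nabla f(\w_t)\|=1$. \hfill$\blacksquare$

\subsection{Proofs of Propositions 2 and 3}
Both rest on a scalar estimate.

\begin{lemma}\label{lem3}
\textit{Fix $C,\mu,V>0$. Let $x_{t+1}=x_t-\gamma\delta_t$, where $x_t$ is determined before step $t$ and $\sin^2x_0\ge1/2$. Suppose that $|\delta_t|\le C$, $|\E_t\delta_t-\mu\sin x_t|\le C\gamma$, and $\E_t\delta_t^2\ge V$. If $\gamma$ is small enough in terms of $C,\mu,V$, then $\E\sin^2z\ge\gamma V/(5\mu)$ for every $t$ and every random variable $z$ with $|z-x_t|\le C\gamma$.}
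\end{lemma}
\begin{IEEEproof}
Let $s=\sin x_t$, and let implied constants depend on $C,\mu,V$. Taylor's formula gives
\[
\sin^2x_{t+1}=s^2-2\gamma\delta_ts\cos x_t+\gamma^2\delta_t^2(1-2s^2)+\mathcal O(\gamma^3).
\]
Hence $\E_t\sin^2x_{t+1}\ge(1-2\gamma\mu)s^2+\gamma^2V-\mathcal O(\gamma^2|s|+\gamma^3)$. The error is at most $\gamma\mu s^2+\mathcal O(\gamma^3)$, so for small $\gamma$,
\[
\E\sin^2x_{t+1}\ge(1-3\gamma\mu)\,\E\sin^2x_t+\tfrac34\gamma^2V .
\]
By induction, $\E\sin^2x_t\ge\gamma V/(4\mu)$. Now use $\rms{\sin z}\ge\rms{\sin x_t}-C\gamma$.
\end{IEEEproof}

For Proposition~\ref{p2}, take $N=H=1$, exact gradients, $h_{1,t}=\mu_c=1/m$, and noise entries uniform on $\{\pm1\}$. Let $f(\y)=-\sum_i\cos y_i$ and $\w_0=\frac\pi2\one$. Then $L_g=1$, $G^2=d$, and $\bar\tau\le m$, so $\Phi_\infty\le4\eta dm\le8\eta m^2$. From one scheduled refresh to the next, each of the $m$ rotating entries moves by $y\mapsto y-m\eta(\mu_c\sin y+\xi)$, and it moves by at most $2\eta$ per round. Lemma~\ref{lem3} with $\gamma=m\eta$, $\mu=1/m$, and $V=1$ shows that each contributes at least $\eta m^2/5$ to $\E\|\nabla f(\w_t)\|^2$, for every $t$. Their total is at least $m\Phi_\infty/40$.

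For Proposition~\ref{p3}, take $H=1$, $\sigma_s=\sigma_z=0$, $w_{0,1}=\pi/2$, and $f_n(\y)=-\cos y_1+b_ny_1$. Here the $b_n\in\{0,\pm1\}$ sum to zero, and at most one of them vanishes. Then $L_g=L_h=\sigma_g=1$ and $G=2$, so $\Phi_\infty=4\eta\bar\tau\Gamma$. By \eqref{eq:delta}, the first entry of $\bdel_t$ is bounded and satisfies
\[
\E_t\delta_{t,1}=\mu_c\sin w_{t,1},\qquad
\E_t\delta_{t,1}^2\ge\frac{\sigma_c^2}{N^2}\sum_n(\sin w_{t,1}+b_n)^2\ge\frac{\sigma_c^2}{2N}.
\]
By \eqref{eq:x}, $|x_{t,1}-w_{t,1}|/\eta$ is bounded as well. Lemma~\ref{lem3} with $\gamma=\eta$ gives $\E\|\nabla f(\w_t)\|^2\ge\eta\sigma_c^2/(10N\mu_c)=\kappa\Phi_\infty/40$. \hfill$\blacksquare$

\subsection{Proofs of Remarks 1 and 2}
For Remark~\ref{rem:start}, recall that $\|\nabla f(\w_0)\|^2\le\min\{2L_g\Delta,G^2\}$. If $\mu_cT\le\bar\tau\Gamma$, then $\Phi_1\Phi_6\ge L_g\Delta G^2\ge\frac12\|\nabla f(\w_0)\|^4$, so $t=0$ already satisfies the bound. Otherwise $T\ge2$. Inequalities \eqref{eq:descent} and \eqref{eq:inner} are unchanged for $t\ge1$, and $\x_1=\w_0-\eta(1+\bar\tau)\bu_0$. Smoothness and \eqref{eq:half} give
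\[
\E f(\x_1)-f(\w^*)\le2\Delta+9L_g\eta^2\bar\tau^2M .
\]
Sum over $1\le t<T$. The only new term is $\mathcal O\big(\eta L_g\bar\tau^2M/(\mu_cHT)\big)=\mathcal O(\Phi_6)$.

For Remark~\ref{rem:add}, condition \eqref{eq:steps} gives $\eta_lHL_g\le1/10$. So \eqref{eq:e} yields $e\le a_t/9+4B$, and $\frac12a_t^2-24B^2$ in \eqref{eq:inner} may be replaced by $\frac56a_t^2-72B^2$. Let $\bar\br_t=\frac1N\sum_n\br_{n,t}$. The sums behind \eqref{eq:D} and \eqref{eq:mean}, taken over $H$ steps, give
\[
\rms{\br_{n,t}-\bar\br_t}\le3(H\sigma_g+\sqrt H\sigma_s),\qquad
\rms{\bar\br_t}\le H\big(\tfrac{10}9a_t+4B\big)+\sqrt{H/N}\,\sigma_s .
\]
In particular, $\E\|\bar\br_t\|^2\le\frac32H^2a_t^2+\mathcal O(H^2B^2+H\sigma_s^2/N)$. Insert these bounds in
\[
M_t:=\E\|\bu_t\|^2=\Big(\mu_c^2+\frac{\sigma_c^2}N\Big)\E\|\bar\br_t\|^2+\frac{\sigma_c^2}{N^2}\sum_n\E\|\br_{n,t}-\bar\br_t\|^2+\frac{d\sigma_z^2}{N^2}.
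\]
The first condition in \eqref{eq:steps} then gives $\eta L_gM_t/(\mu_cH)\le\frac34a_t^2+\mathcal O(\Phi+\Psi)$. By \eqref{eq:delta}, $\sum_{t<T}\E\|\bdel_t\|^2\le2\sum_{t<T}M_t$, so $M_t$ may replace $M$ in the sum of \eqref{eq:descent}. As $\frac56>\frac34$, the claim follows. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{mcmahan}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{nazer}
B.~Nazer and M.~Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, 2007.

\bibitem{zhu}
J.~Zhu, Z.~Zhao, X.~Li, R.~Du, S.~Jin, and H.~H. Yang, ``Timely parameter updating in over-the-air federated learning,'' arXiv:2512.19103, 2025.

\bibitem{wang}
J.~Wang, S.~Wang, R.-R. Chen, and M.~Ji, ``A new theoretical perspective on data heterogeneity in federated optimization,'' in \emph{Proc. ICML}, 2024, arXiv:2407.15567.

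\bibitem{du}
R.~Du \emph{et al.}, ``Age-aware partial gradient update strategy for federated learning over the air,'' arXiv:2504.01357, 2025.

\bibitem{elshazly}
A.~M. Elshazly and A.~Arafa, ``Age-aware edge-blind federated learning via over-the-air aggregation,'' arXiv:2602.02469, 2026.

\bibitem{woodworth}
B.~Woodworth, K.~K. Patel, and N.~Srebro, ``Minibatch vs local SGD for heterogeneous distributed learning,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{mania}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, 2017.

\bibitem{stich}
S.~U. Stich and S.~P. Karimireddy, ``The error-feedback framework: SGD with delayed gradients,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.

\bibitem{mishchenko}
K.~Mishchenko, F.~Bach, M.~Even, and B.~Woodworth, ``Asynchronous SGD beats minibatch SGD under arbitrary delays,'' arXiv:2206.07638, 2022.

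\bibitem{mitliagkas}
I.~Mitliagkas, C.~Zhang, S.~Hadjis, and C.~R\'e, ``Asynchrony begets momentum, with an application to deep learning,'' in \emph{Proc. Allerton Conf.}, 2016.

\bibitem{yang22}
H.~H. Yang, Z.~Liu, Y.~Fu, T.~Q.~S. Quek, and H.~V. Poor, ``Federated stochastic gradient descent begets self-induced momentum,'' arXiv:2202.08402, 2022.

\bibitem{ghadimi}
E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson, ``Global convergence of the heavy-ball method for convex optimization,'' in \emph{Proc. European Control Conf.}, 2015.

\bibitem{yang16}
T.~Yang, Q.~Lin, and Z.~Li, ``Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization,'' arXiv:1604.03257, 2016.

\bibitem{zhang}
X.~Zhang, J.~Liu, and Z.~Zhu, ``Taming convergence for asynchronous stochastic gradient descent with unbounded delay in non-convex learning,'' arXiv:1805.09470, 2018.

\bibitem{dahan}
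T.~Dahan, R.~Reshef, S.~Goldstein, and K.~Y. Levy, ``Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum,'' arXiv:2605.02043, 2026.

\end{thebibliography}

\end{document}
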